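\documentclass[11pt]{article}

\usepackage{amsmath,latexsym,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\renewcommand{\baselinestretch}{1.1}
\def\R{{\mathbb R}}
\def\p{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Beweis{\small}
\def\EndProof{\hfill {\scriptsize $\Box$}}
\def\bX{\boldsymbol{X}}
\def\bm{\boldsymbol{m}}
\def\bb{\boldsymbol{b}}
\def\bc{\boldsymbol{c}}
\def\bff{\boldsymbol{f}}
\def\bv{\boldsymbol{v}}
\def\bx{\boldsymbol{x}}
\def\bbeta{\boldsymbol{\beta}}
\def\bzero{\boldsymbol{0}}
\def\gI{{\rm I}}
\def\gII{{\rm II}}
\def\gIII{{\rm III}}
\def\gIV{{\rm IV}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title{{\sc The Balance Property: Beating the Intercept Shift\\ in the Log-Link Gamma GLM is NP-Hard}}
\author{Claude}
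\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A fitted pricing model is balanced if its prices add up to the observed total loss. W\"uthrich (arXiv, 2026) proved that, in a fixed generalized linear model (GLM) and in the large sample limit, constrained maximum likelihood restores balance at least as accurately as the customary intercept shift. For the gamma GLM with log-link and a growing number of covariates, we show that no efficient algorithm can guarantee to realize this advantage. For any fixed relative premium deficit and any $\varepsilon\in(0,1/2)$, it is NP-hard to tell whether balancing within the GLM costs at most $\varepsilon$ times, or more than $1-\varepsilon$ times, the excess deviance of the intercept shift. The obstruction persists for data drawn from the model. On suitable, increasingly heterogeneous portfolios, the limit law of the Kullback--Leibler error of the constrained estimator has only half the mean predicted by the asymptotic trace formula. In this regime, one half is optimal for fixed designs under a negligibility condition. Unless ${\rm NP}={\rm RP}$, every polynomial-time procedure that returns a balanced GLM misses this gain entirely on some such sequence of portfolios. We also show that the constrained estimator, used as a risk sharing rule, can charge almost the whole deficit to one participant.
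\end{abstract}

\section{Introduction}

Actuaries require that a tariff, applied to the data on which it was fitted, collects exactly the observed total loss. This is the {\it balance property} of B\"uhlmann--Gisler \cite{BG}. The maximum likelihood estimator (MLE) of a generalized linear model (GLM) has it under the canonical link; see Nelder--Wedderburn \cite{Nelder}. The standard model for claim sizes, the gamma GLM with log-link, is not of this type, and its MLE has to be corrected.

Lindholm--W\"uthrich \cite{LW} analyzed two corrections: simple post-processing (SPP), which shifts the intercept, and quasi maximum likelihood. W\"uthrich \cite{W} proved that both are dominated by the MLE under the balance side constraint (SC). His result is a large sample limit in a fixed, correctly specified model. He recommends the SC method for practice, suggests computing it with quasi-Newton steps started in the MLE, and names finite sample results as an open direction. Denuit et al.~\cite{DRW} have since proposed a fourth correction, based on a linear approximation of conditional mean risk sharing. An earlier treatment of balance constraints, for Bayes estimators, is Neuhaus \cite{Neuhaus}. To our knowledge, the computational complexity of balancing a GLM has not been studied.

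This paper asks how much of the advantage of the SC method can be guaranteed by an algorithm. We consider the gamma GLM with log-link, we allow the number of covariates to grow, and we consider all procedures that return a balanced member of the given GLM, that is, a multiplicative tariff. If the MLE collects too much premium, the SC problem is convex. If it collects too little, we obtain two lower bounds.

The first one concerns the deviance; see Theorem \ref{theo hardness}. Fix any relative deficit, say $1\%$. Unless ${\rm P}={\rm NP}$, no deterministic polynomial-time procedure can always save a fixed fraction of the excess deviance of SPP. This is so even if it is promised that the SC method saves almost all of it, and even for bounded responses, bounded covariates and unit case weights. The bound is tight because SPP attains it.

The second one concerns forecast accuracy for data generated by the model; see Theorem \ref{theo gap}. We construct increasingly heterogeneous portfolios on which the SC method is twice as accurate as the trace formula of \cite{W} predicts, measured by the mean of the limit law of its Kullback--Leibler (KL) error. In this regime, the factor two is optimal for fixed designs under a negligibility condition; see Proposition \ref{prop half}. Unless ${\rm NP}={\rm RP}$, every polynomial-time procedure is no better than SPP on some such sequence of portfolios. There, with probability tending to $1/2$, the SC method has KL error at most $n^{-1+o(1)}$ at sample size $n$, while the procedure has KL error at least $n^{-o(1)}$.

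The proofs use known tools from complexity theory. Maximizing a norm over a polytope is hard, even approximately; see Bodlaender et al.~\cite{BGKL} and Brieden \cite{Brieden}. We derive the version that we need from the label cover problem, through the collision value of Dinur--Steurer \cite{DS}. Simulating a learning sample inside a reduction goes back to Pitt--Valiant \cite{PV}. For gaps between efficient and unrestricted estimators in other problems, under worst-case assumptions, see Zhang et al.~\cite{ZWJ} and Blanc et al.~\cite{BKST}. Our contribution is to show that a single balance equation embeds such a hard problem into a strictly convex regression, and to find the exact thresholds.

Our last result is about risk sharing. If one pool participant is alone in a tariff level, the SC method can charge almost the whole deficit to this participant; see Proposition \ref{prop sharing}.

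\section{The balance property in the gamma GLM}

Let $(Y_i,\bX_i)_{i=1}^n$ be a learning sample with responses $Y_i>0$, covariates $\bX_i\in\{1\}\times\R^q$ that span $\R^{q+1}$, and unit case weights. Its total loss is $S=\sum_{i=1}^n Y_i$. Prices have the form $\mu(\bX;\bbeta)=\exp\langle\bbeta,\bX\rangle$, and the gamma deviance loss is
\begin{equation*}
{\cal L}(\bbeta)=\frac1n\sum_{i=1}^n \ell\big(\langle\bbeta,\bX_i\rangle-\log Y_i\big),
\qquad\text{ with }\quad \ell(u)=e^{-u}-1+u\ge 0 .
\end{equation*}
It is strictly convex and coercive. Its minimizer is the MLE $\widehat{\bbeta}$, with prices $\widehat\mu_i=\mu(\bX_i;\widehat{\bbeta})$.

\begin{defi}[balance property]
A parameter $\bbeta\in\R^{q+1}$ is balanced if
\begin{equation*}
{\cal C}(\bbeta):=\frac1n\sum_{i=1}^n\big(\mu(\bX_i;\bbeta)-Y_i\big)=0.
\end{equation*}
\end{defi}

The SPP estimate $\widehat{\bbeta}^{\rm SPP}$ is the balanced parameter that has the same slopes as $\widehat{\bbeta}$. The SC estimate $\widehat{\bbeta}^{\rm sc}$ is a global minimizer of ${\cal L}$ over the closed set of balanced parameters; our statements hold for any choice of it. We introduce the {\it balance ratio} $\rho$ and two systems of weights,
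\begin{equation*}
\rho=\frac1S\sum_{i=1}^n\widehat\mu_i,\qquad
\omega_i=\frac{Y_i}{n\widehat\mu_i},\qquad
\pi_i=\frac{\widehat\mu_i}{\rho S}.
\end{equation*}
The score equations of the MLE are $\sum_i\omega_i\bX_i=\frac1n\sum_i\bX_i$. In particular, both systems of weights sum to one. Write $u_i=\langle\bbeta-\widehat{\bbeta},\bX_i\rangle$. The score equations give the {\it excess deviance}
\begin{equation}\label{excess}
{\cal E}(\bbeta):={\cal L}(\bbeta)-{\cal L}(\widehat{\bbeta})
=\sum_{i=1}^n\omega_i\left(e^{-u_i}-1\right)+\frac1n\sum_{i=1}^n u_i
=\sum_{i=1}^n\omega_i\,\ell(u_i),
\end{equation}
and $\bbeta$ is balanced if and only if
\begin{equation}\label{balance}
\sum_{i=1}^n\pi_i\,e^{u_i}=1/\rho .
\end{equation}
SPP takes $u_i\equiv\log(1/\rho)$. Therefore,
\begin{equation*}
{\cal E}_{\rm sc}:={\cal E}(\widehat{\bbeta}^{\rm sc})~\le~
{\cal E}_{\rm SPP}:={\cal E}(\widehat{\bbeta}^{\rm SPP})=\rho-1-\log\rho .
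\end{equation*}

In the case of a {\it surplus}, $\rho>1$, the SC problem is convex. Indeed, ${\cal L}$ has a unique minimizer on the convex set $\{{\cal C}\le0\}$. This minimizer satisfies ${\cal C}=0$, since otherwise it would be the MLE, which is not in that set. In the case of a {\it deficit}, $\rho<1$, the MLE lies inside this convex set, and the SC method searches for the cheapest way out of it. This is the difficult case.

For any slopes $\beta_1,\ldots,\beta_q$, exactly one intercept gives balance. We therefore ask an algorithm for the slopes only, so that rounding is no obstacle to exact balance.

\begin{defi}[efficient procedure]
An efficient procedure is a possibly randomized algorithm that reads a learning sample and returns rational slopes in time polynomial in the length of its input. Its estimate $\widetilde{\bbeta}$ is the balanced parameter with these slopes. Continuously distributed responses are passed to it truncated to a number of binary digits that is polynomial in $n$.
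\end{defi}

An example is to run polynomially many quasi-Newton steps in polynomial precision, from one or from polynomially many starting points, and then to adjust the intercept.

We record three properties of $\ell$. First, $\ell(u)/u^2=\int_0^1(1-x)e^{-xu}\,dx$ is decreasing on $\R$. Second,
\begin{equation}\label{pair}
\tfrac12\big(\ell(u+t)+\ell(u-t)\big)=\ell(u)+e^{-u}(\cosh t-1).
\end{equation}
Third, for $|\lambda|\le1$ the convex conjugate of $\ell$ is $\lambda+(1-\lambda)\log(1-\lambda)=\sum_{j\ge2}\lambda^j/(j(j-1))$. Hence,
\begin{equation}\label{Fenchel}
\lambda u~\le~\ell(u)+\frac{\lambda^2}{2}\,(1+|\lambda|)\qquad\text{ for all $u\in\R$ and $|\lambda|\le1$.}
\end{equation}

\section{A family of portfolios}

\subsection{The source of hardness}

We use the following consequence of the PCP theorem and of parallel repetition. A {\it formula} is an instance of the NP-complete problem 3-SAT, and $[R]=\{1,\ldots,R\}$.

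\begin{theo}[Arora--Safra \cite{AS}, Arora et al.~\cite{ALMSS}, Raz \cite{Raz}]\label{theo LC}
For every $\delta>0$, there are an integer $R$ and a polynomial-time algorithm that maps a formula to a bipartite multigraph $({\cal U},{\cal V},E)$ without isolated vertices, together with maps $p_e:[R]\to[R]$, $e\in E$, such that the following holds. Say that a labeling $\lambda:{\cal U}\cup{\cal V}\to[R]$ satisfies the edge $e=(x,y)$ if $p_e(\lambda(x))=\lambda(y)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than $\delta|E|$ edges.
\end{theo}

The next lemma puts this into geometric form. Its quadratic form is, up to scaling, the squared collision value of Dinur--Steurer \cite[Claim 2.3]{DS}, and we claim no novelty for it. A list of vectors is {\it symmetric} if every vector occurs as often as its negative.

\begin{lemma}\label{lemma lists}
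Fix a rational $\delta>0$, the corresponding $R$, and any constant $N_0$. A polynomial-time algorithm maps a formula to two symmetric lists $(\bff_j)_{j=1}^N$ and $(\bc_j)_{j=1}^N$ of rational vectors in $[-1,1]^d$, where $N$ exceeds $d$, $N_0$ and the length of the formula. They have the following properties, with $Q(\bb)=\frac1N\sum_{j}\langle\bff_j,\bb\rangle^2$.
\begin{itemize}
\item[(a)] $\|\bb\|:=\max_j\langle\bc_j,\bb\rangle$ is a norm on $\R^d$, and $|\langle\bff_j,\bb\rangle|\le\|\bb\|$ for all $j$.
\item[(b)] If the formula is satisfiable, there is $\bb^*$ with $\|\bb^*\|=1$ such that $|\langle\bff_j,\bb^*\rangle|=1$ for $N/R$ indices $j$, and $\langle\bff_j,\bb^*\rangle=0$ for all others.
\item[(c)] If the formula is not satisfiable, then $Q(\bb)\le(\delta/R)\|\bb\|^2$ for all $\bb\in\R^d$.
\end{itemize}
\end{lemma}

We call $\bb$ a {\it certificate} if $Q(\bb)>(\delta/R)\|\bb\|^2$. For rational $\bb$ this can be checked exactly in polynomial time. By (c), a certificate proves that the formula is satisfiable.

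\medskip

{\Beweis
\noindent{\bf Proof of Lemma \ref{lemma lists}.}
Index the $d=|{\cal U}|R$ coordinates by $(x,i)\in{\cal U}\times[R]$. The $\bc_j$ are the $|{\cal U}|2^R$ vectors that have entries $\pm1$ in one block $\{x\}\times[R]$ and vanish elsewhere. Thus, $\|\bb\|=\max_x\sum_i|b_{x,i}|$. For $y\in{\cal V}$ and $l\in[R]$, define $\bff_{y,l}\in[0,1]^d$ by
\begin{equation*}
\langle\bff_{y,l},\bb\rangle=\frac1{\deg(y)}\sum_{e=(x,y)}~\sum_{i:\,p_e(i)=l}b_{x,i},
\end{equation*}
where the first sum runs over the edges at $y$. List each of $\pm\bff_{y,l}$ exactly $\deg(y)$ times. Repeating both lists brings them to a common, sufficiently large length $N$. Property (a) is immediate, and
\begin{equation*}
R\,Q(\bb)=\frac1{|E|}\sum_{y\in{\cal V}}\deg(y)\sum_{l=1}^R\langle\bff_{y,l},\bb\rangle^2 .
\end{equation*}
If $\bb$ is the indicator vector of a labeling of ${\cal U}$, then $\langle\bff_{y,l},\bb\rangle$ is the fraction of the edges at $y$ that are satisfied by giving $y$ the label $l$. These fractions sum to one over $l$. For a labeling that satisfies all edges, one of them equals one, which proves (b).

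For (c), replacing the entries of $\bb$ by their absolute values does not decrease $Q$. On the non-negative orthant, $Q$ is convex and non-decreasing in each coordinate. Its maximum over $\|\bb\|\le1$ is therefore attained at the indicator vector of a labeling of ${\cal U}$. For this vector, $\sum_l\langle\bff_{y,l},\bb\rangle^2\le\max_l\langle\bff_{y,l},\bb\rangle$. Giving every $y$ a maximizing label satisfies at least $R\,Q(\bb)|E|$ edges. Hence, $R\,Q(\bb)\le\delta$.
\EndProof\par}

\subsection{The portfolios}\label{sec portfolios}

Given these lists, an integer $r\ge4$ and a scale $s>0$, we take $q=d+1$ covariates and form $2N+2$ tariff cells in four groups. The last column of the table shows the change $u$ of the log-price if the regression parameter is moved by $(v_0,v_1,\bb)\in\R\times\R\times\R^d$.
\begin{center}
\begin{tabular}{llcll}
\hline
group & role & cells & covariate $\bX^\top$ & change $u$\\
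\hline
I & ordinary risks & $1$ & $(1,0,\bzero)$ & $v_0$\\
II & small risks & $1$ & $(1,-r,\bzero)$ & $v_0-rv_1$\\
III & large risks & $N$ & $(1,1,s\bff_j)$ & $v_0+v_1+s\langle\bff_j,\bb\rangle$\\
IV & rare ordinary risks & $N$ & $(1,0,\bc_j)$ & $v_0+\langle\bc_j,\bb\rangle$\\
\hline
\end{tabular}
\end{center}
Group III will carry almost all of the premium, so a deficit has to be recovered there. Raising $v_0$ is SPP, and it misprices group I. Raising $v_1$ is made expensive by group II. Moving $\bb$ raises the premium of group III through the convexity of the exponential function. This is almost free until $\|\bb\|$ reaches a threshold set by group IV. Below that threshold, only certificates raise a noticeable amount.

To make this precise, set
\begin{equation*}
A(\bb)=\frac1N\sum_{j=1}^N\cosh\big(s\langle\bff_j,\bb\rangle\big)-1
\qquad\text{ and }\qquad
B(\bb)=\frac1N\sum_{j=1}^N\cosh\langle\bc_j,\bb\rangle-1 .
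\end{equation*}
Both are non-negative, and
\begin{equation}\label{B bounds}
\frac{\cosh\|\bb\|-1}{N}~\le~B(\bb)~\le~\cosh\|\bb\|-1 .
\end{equation}
Give the four groups masses $w_\gI,\ldots,w_\gIV$, spread evenly over their cells. Summing over all cells, the symmetry of the lists and \eqref{pair} yield
\begin{eqnarray}
\sum w\,\ell(u)&=&(w_\gI+w_\gIV)\,\ell(v_0)+w_\gII\,\ell(v_0-rv_1)+w_\gIII\,\ell(v_0+v_1)\nonumber\\
&&+~w_\gIII\,e^{-v_0-v_1}A(\bb)+w_\gIV\,e^{-v_0}B(\bb),\label{cost}\\[1mm]
\sum w\,e^{u}&=&e^{v_0}\big(w_\gI+w_\gIV(1+B(\bb))\big)+w_\gII\,e^{v_0-rv_1}+w_\gIII\,e^{v_0+v_1}(1+A(\bb)).\label{premium}
\end{eqnarray}
All five terms in \eqref{cost} are non-negative.

\section{Rectifying a deficit}

\begin{theo}\label{theo hardness}
Fix a rational $\rho\in(0,1)$ and $\varepsilon\in(0,1/2)$. There is a constant $K$ with the following property. Consider the rational learning samples that have balance ratio exactly $\rho$, covariates in $[-1,1]^{q+1}$ with $q\le n^\varepsilon$, and all responses and MLE prices in $[1/K,K]$. Among these samples, it is NP-hard to distinguish
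\begin{equation*}
{\cal E}_{\rm sc}\le\varepsilon\,{\cal E}_{\rm SPP}
\qquad\text{ from }\qquad
{\cal E}_{\rm sc}>(1-\varepsilon)\,{\cal E}_{\rm SPP}.
\end{equation*}
Moreover, unless ${\rm P}={\rm NP}$, no deterministic efficient procedure achieves ${\cal E}(\widetilde{\bbeta})\le(1-\varepsilon)\,{\cal E}_{\rm SPP}$ on all samples of the first kind.
\end{theo}

\noindent{\bf Discussion of Theorem \ref{theo hardness}:}
\begin{itemize}
\item We always have $0\le{\cal E}_{\rm sc}\le{\cal E}_{\rm SPP}$. The theorem says that the two ends of this interval cannot be told apart efficiently. In particular, ${\cal E}_{\rm sc}$ is NP-hard to approximate within any constant factor.
\item The unconstrained MLE of the hard samples is known in closed form. The difficulty comes from the balance equation alone, and it needs a deficit: for $\rho>1$ the SC problem is convex.
\item The number of covariates is small compared to $n$, but it is unbounded. We claim no hardness for fixed $q$. The constant $K$ depends on $\rho$ and $\varepsilon$, and it is large for small $\varepsilon$.
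\end{itemize}

{\Beweis
\noindent{\bf Proof of Theorem \ref{theo hardness}.}
Set $\gamma=\log(1/\rho)>0$, so that ${\cal E}_{\rm SPP}=\ell(\gamma)$. Let $r$ be a large integer, to be fixed in terms of $\rho$ and $\varepsilon$. In this proof, the constants in $O(\cdot)$ depend on $\rho$ only. We apply Lemma \ref{lemma lists} with $\delta=1/r$ and with a constant $N_0\ge r$ that is large in terms of $r$, $\rho$ and $\varepsilon$.

\medskip

{\it Step 1: the sample.} Set $P=r+1-2/r+r^{-2r-1}\in[r,r+1]$, and define the constant $\sigma>0$ by
\begin{equation}\label{sigma}
\frac rP\,\frac{\cosh\sigma-1}{R}=\frac1\rho-1 .
\end{equation}
Fix an integer $J>\max\{3\sigma+1,1/\varepsilon\}$. Then $\sigma/(J-1)<(\sigma+1)/(J+2)$, and we can compute a rational $s\le1$ with
\begin{equation}\label{choice s}
\frac{\sigma}{(J-1)\log N}~\le~s~\le~\frac{\sigma+1}{(J+2)\log N}.
\end{equation}
Take $n=rN^{J+1}$ policies. Distribute them over the groups of Section \ref{sec portfolios} in the proportions
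\begin{equation*}
w_\gI=1-2/r-N^{-J},\qquad w_\gII=w_\gIII=1/r,\qquad w_\gIV=N^{-J}.
\end{equation*}
All cell counts are positive integers. The covariates span $\R^{q+1}$, because the $\bc_j$ span $\R^d$. The parameter $(0,2\log r,\bzero)$ gives the four groups the prices $1$, $r^{-2r}$, $r^2$ and $1$, and their portfolio average is $P$. Define the responses as these prices times the factors
\begin{equation*}
g_\gI=1-\frac{\theta\,(r^{-1}+r^{-2})}{w_\gI},\qquad g_\gII=1+\frac\theta r,\qquad g_\gIII=1+\theta,\qquad g_\gIV=1,
\end{equation*}
where
\begin{equation*}
\theta=\frac{(1/\rho-1)\,P}{r+r^{-2r-2}-r^{-1}-r^{-2}}=\frac1\rho-1+O(1/r).
\end{equation*}
For large $r$, we have $\theta>0$ and $g_\gI\ge1/2$. The score equations read $\sum w\,(g-1)\bX=\bzero$. Their first two components are $-\theta(r^{-1}+r^{-2})+\theta r^{-2}+\theta r^{-1}=0$ and $-r\,\theta r^{-2}+\theta r^{-1}=0$. The other components vanish by symmetry. Thus, $\widehat{\bbeta}=(0,2\log r,\bzero)$. The average response is $P+\theta(r+r^{-2r-2}-r^{-1}-r^{-2})=P/\rho$, so the balance ratio is $\rho$.

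The sample is rational and computable in polynomial time, and $q\le N\le n^\varepsilon$. Responses and prices lie in an interval $[1/K,K]$ that depends only on $r$ and $\rho$. Dividing the covariate $X_1$ by $r$ puts all covariates into $[-1,1]$ without changing the model; we keep the unscaled version below. The group totals of the weights $\omega_i$ and $\pi_i$ satisfy
\begin{equation*}
\begin{array}{llll}
\omega_\gI=1-O(1/r),\quad&\omega_\gII\ge1/r,\quad&\omega_\gIII=O(1/r),\quad&\omega_\gIV=N^{-J},\\[1mm]
\pi_\gI\le1/r,&\pi_\gII\le r^{-2r},&\pi_\gIII=r/P,&\pi_\gIV\le N^{-J}/r .
\end{array}
\end{equation*}
Write $\bbeta-\widehat{\bbeta}=(v_0,v_1,\bb)$. Then ${\cal E}(\bbeta)$ is \eqref{cost} with the masses $\omega$, and the left-hand side of \eqref{balance} is \eqref{premium} with the masses $\pi$.

\medskip

{\it Step 2: satisfiable formulas.} Take $v_0=v_1=0$ and $\bb=t\bb^*$. The balance equation becomes
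\begin{equation*}
\pi_\gIII\,A(t\bb^*)+\pi_\gIV\,B(t\bb^*)=1/\rho-1,\qquad\text{ where }\quad A(t\bb^*)=\frac{\cosh(st)-1}{R}.
\end{equation*}
The left-hand side vanishes at $t=0$. By \eqref{sigma}, it is at least $1/\rho-1$ at $t=\sigma/s$. Hence, there is a solution $t\in[0,\sigma/s]$. It satisfies $A(t\bb^*)=O(1)$, and $B(t\bb^*)\le e^{\sigma/s}\le N^{J-1}$ by \eqref{B bounds} and \eqref{choice s}. Consequently,
\begin{equation}\label{yes}
{\cal E}_{\rm sc}~\le~\omega_\gIII\,A(t\bb^*)+\omega_\gIV\,B(t\bb^*)~\le~O(1/r)+1/N~=~O(1/r).
\end{equation}

{\it Step 3: parameters without a certificate.} Let the formula be arbitrary. Let $\bbeta$ be balanced, and suppose that $\bb$ is not a certificate. We claim that
\begin{equation}\label{no}
{\cal E}(\bbeta)~\ge~\ell(\gamma)-O(r^{-1}\log r).
\end{equation}
We may assume that ${\cal E}(\bbeta)\le\ell(\gamma)$. Then every term in \eqref{cost} is at most $\ell(\gamma)$. The first term gives $v_0=O(1)$. The second gives $\ell(v_0-rv_1)\le r\ell(\gamma)$, and thus
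\begin{equation*}
-O(\log r)\le v_0-rv_1\le O(r),\qquad\text{ in particular }\quad v_1\le O(r^{-1}\log r).
\end{equation*}
The last term gives $B(\bb)=O(N^J)$. By \eqref{B bounds}, $e^{\|\bb\|}=O(N^{J+1})\le N^{J+2}$, so that $s\|\bb\|\le\sigma+1$ by \eqref{choice s}. The function $(\cosh x-1)/x^2$ increases in $|x|$. Using Lemma \ref{lemma lists}(a), and then that $\bb$ is not a certificate, we obtain
\begin{equation*}
A(\bb)~\le~\frac{\cosh(\sigma+1)-1}{(\sigma+1)^2}\,s^2Q(\bb)~\le~\frac\delta R\,\cosh(\sigma+1)~\le~e\,\delta\,\frac{\cosh\sigma}{R}~=~O(1/r).
\end{equation*}
The last step uses \eqref{sigma}, which bounds $\cosh(\sigma)/R$ independently of $R$. We insert these estimates into \eqref{premium}. Groups I and IV contribute $O(1/r)$, and group II contributes at most $r^{-2r}e^{O(r)}=O(1/r)$. The balance equation thus implies
\begin{equation*}
e^\gamma~\le~O(1/r)+e^{v_0}\big(1+O(r^{-1}\log r)\big).
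\end{equation*}
Hence, $v_0\ge\gamma-O(r^{-1}\log r)$. Since ${\cal E}(\bbeta)\ge\omega_\gI\,\ell(v_0)$, claim \eqref{no} follows.

\medskip

{\it Step 4: conclusion.} Fix $r$ so large that the bound in \eqref{yes} is at most $\varepsilon\ell(\gamma)$ and the bound in \eqref{no} exceeds $(1-\varepsilon)\ell(\gamma)$. Satisfiable formulas give samples of the first kind. Unsatisfiable formulas have no certificate, so they give samples of the second kind. Finally, the last $d$ slopes of a balanced parameter with ${\cal E}\le(1-\varepsilon)\,{\cal E}_{\rm SPP}$ form a certificate. Running a procedure as in the statement and checking its output would therefore decide 3-SAT.
\EndProof\par}

\section{Forecast accuracy}

The samples of Theorem \ref{theo hardness} are chosen adversarially. We now assume that the mean and the variance of the model are correct. We take dispersion one, that is,
\begin{equation}\label{model}
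Y_i=\mu(\bX_i;\bbeta^+)\,G_i ,
\end{equation}
where the $G_i$ are i.i.d.~standard exponential and independent of the covariates. In the {\it random design}, the $\bX_i$ are i.i.d.~copies of $\bX$, as in \cite{W}. In the {\it fixed design}, they are deterministic and $\bX$ has their empirical distribution. The KL divergence from the true model, averaged over $\bX$, is
\begin{equation*}
D(\bbeta)=\E\big[\ell\big(\langle\bbeta-\bbeta^+,\bX\rangle\big)\big].
\end{equation*}
With $\mu=\mu(\bX;\bbeta^+)$, the quantities used in \cite{W} become
\begin{equation*}
{\cal H}=\E[\bX\bX^\top],\qquad\bm=\E[\mu\bX],\qquad\tau^2=\E[\mu^2],\qquad a=\bm^\top{\cal H}^{-1}\bm .
\end{equation*}
In a fixed model, the limit law of $2nD(\widehat{\bbeta}^{\rm sc})$ has mean $q+\tau^2/a$; see W\"uthrich \cite[Theorem 4.5 and proof of Theorem 5.1]{W}. The unconstrained MLE has the value $q+1$. We study the regime $\tau^2/a\gg q$, in which balancing is the main source of error. Define the normalized error and the standardized total loss
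\begin{equation*}
T(\bbeta)=\frac{2nD(\bbeta)}{\tau^2/a},\qquad\qquad
Z=\frac1{\tau\sqrt n}\sum_{i=1}^n\big(Y_i-\mu(\bX_i;\bbeta^+)\big),
\end{equation*}
and write $Z_-=\max\{-Z,0\}$. In this regime, the trace formula predicts the mean $1$ for $T(\widehat{\bbeta}^{\rm sc})$. Finally, set
\begin{equation*}
\chi=\frac{\tau}{a\sqrt n}\,\sup_{\bx}\big|\langle{\cal H}^{-1}\bm,\bx\rangle\big|,
\end{equation*}
with the supremum taken over the support of $\bX$. This is the largest change of a log-price when an imbalance of one standard deviation is removed by the linearized SC correction. In a fixed model with bounded covariates, $\chi=O(n^{-1/2})$.

We first bound what can be gained with unlimited computing power.

\begin{prop}\label{prop half}
In the fixed design, for every $n$ and every realization of the responses, all balanced parameters $\bbeta$ satisfy
\begin{equation*}
T(\bbeta)~\ge~Z_-^2\,(1-\chi Z_-).
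\end{equation*}
\end{prop}

{\Beweis
\noindent{\bf Proof of Proposition \ref{prop half}.}
We may assume that $Z<0$ and $\chi Z_-\le1$. Set $u=\langle\bbeta-\bbeta^+,\bX\rangle$ and $\psi=\langle{\cal H}^{-1}\bm,\bX\rangle$, and take expectations over $\bX$ only. Then $\E[\psi^2]=a$, and balance gives
\begin{equation*}
\E[\psi u]=\E[\mu u]\le\E[\mu\,(e^u-1)]=\tau Z/\sqrt n .
\end{equation*}
Let $t=\tau Z/(a\sqrt n)<0$, so that $t\,\E[\psi u]\ge t^2a$ and $|t\psi|\le\chi Z_-$. Applying \eqref{Fenchel} with $\lambda=t\psi$ yields
\begin{equation*}
D(\bbeta)~\ge~t^2a-\frac{t^2a}2\,(1+\chi Z_-)~=~\frac{\tau^2Z^2}{2na}\,(1-\chi Z_-).
\end{equation*}
This is the claim.
\EndProof\par}

\medskip

Thus, if $\chi\to0$ and $Z$ is asymptotically standard normal, every limit law of $T$ for a balanced estimator has mean at least $1/2$. The next theorem shows that the SC method can attain this value, and that efficient procedures cannot be guaranteed to get below $1$. The hypothesis ${\rm NP}\neq{\rm RP}$ says that 3-SAT has no randomized polynomial-time algorithm with one-sided error.

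\begin{theo}\label{theo gap}
Consider either the random or the fixed design.
\begin{itemize}
\item[(a)] There is a sequence of models \eqref{model} with finitely supported rational covariates and sample sizes $n\to\infty$, along which $q=n^{o(1)}$, $\tau^2/a=n^{1-o(1)}$, $\chi\to0$, $Z\Longrightarrow{\cal N}(0,1)$, and
\begin{equation*}
T(\widehat{\bbeta}^{\rm SPP})=Z^2+o_p(1),\qquad\qquad T(\widehat{\bbeta}^{\rm sc})=Z_-^2+o_p(1).
\end{equation*}
Moreover, $\p\big[Z>0,~D(\widehat{\bbeta}^{\rm sc})>n^{-1+\varepsilon_n}\big]\to0$ for some $\varepsilon_n\to0$.
\item[(b)] Assume ${\rm NP}\neq{\rm RP}$. For every efficient procedure, the sequence in (a) can be chosen such that, in addition,
\begin{equation*}
T(\widetilde{\bbeta})~\ge~Z^2-o_p(1).
\end{equation*}
\end{itemize}
\end{theo}

\noindent{\bf Discussion of Theorem \ref{theo gap}:}
\begin{itemize}
\item The limit laws of $Z^2$ and $Z_-^2$ have means $1$ and $1/2$. On these portfolios, the value of the trace formula is attained by SPP, and the given efficient procedure does no better. The global SC solution halves this value and meets the bound of Proposition \ref{prop half}.
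\item The whole gain is made on the event $\{Z>0\}$, whose probability tends to $1/2$. There, up to events of vanishing probability, $D(\widehat{\bbeta}^{\rm sc})\le n^{-1+o(1)}$ and $D(\widetilde{\bbeta})\ge n^{-o(1)}$.
\item The proof of (b) is unchanged if the procedure is told the true prices and the distribution of $\bX$. The obstacle is not a lack of information.
\item There is no conflict with \cite{W}, where the model is fixed. Our models change with $n$, and their prices range over powers of $n$. The theorem shows that the trace formula does not hold uniformly over portfolios, even if $q=n^{o(1)}$, the total loss is asymptotically normal and the linearized correction is uniformly small.
\end{itemize}

{\Beweis
\noindent{\bf Proof of Theorem \ref{theo gap}.}
Fix an integer $r\ge4$ and apply Lemma \ref{lemma lists} with $\delta=r^{-5}$. Until Step 7, Landau symbols refer to $N\to\infty$ for fixed $r$, uniformly over formulas, and $N$ is assumed to be large. Set $k=N^8$ and $n=rk^r$, and compute a rational $s>0$ with
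\begin{equation*}
s^2=\frac{4rR+o(1)}{\sqrt k\,(\log k)^2}.
\end{equation*}
Let $\bX$ be distributed over the cells of Section \ref{sec portfolios} with the group masses
\begin{equation*}
w_\gI=1-1/r-2k/n,\qquad w_\gII=1/r,\qquad w_\gIII=w_\gIV=k/n .
\end{equation*}
Every cell $j$ has a probability $p_j\ge k/(Nn)$, and $np_j$ is an integer, so both designs are well defined. Take $\bbeta^+=(0,\log n,\bzero)$. The true prices of the four groups are $1$, $n^{-r}$, $n$ and $1$. We write $\bbeta-\bbeta^+=(v_0,v_1,\bb)$, so that $D(\bbeta)$ is given by \eqref{cost}.

\medskip

{\it Step 1: the constants.} We have $\tau^2=kn+O(1)$. By symmetry, $\bm=(k+O(1),k+O(1),\bzero)$, and ${\cal H}$ is block diagonal. Its upper $2\times2$ block converges to
\begin{equation*}
{\cal H}_0=\begin{pmatrix}1&-1\\-1&r\end{pmatrix},\qquad\text{ and }\qquad
(1,1)\,{\cal H}_0^{-1}\,(1,1)^\top=\frac{r+3}{r-1}=:\frac1\alpha .
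\end{equation*}
Hence, $a=(1+o(1))\,k^2/\alpha$, and
\begin{equation}\label{scaling}
\tau^2/a=(1+o(1))\,\alpha n/k,\qquad T(\bbeta)=(1+o(1))\,2kD(\bbeta)/\alpha,\qquad\chi=O(k^{-1/2}).
\end{equation}
The variable $Z$ has mean zero and variance one. Its Lyapunov ratio is of order $\E[\mu^3]/(\tau^3\sqrt n)=O(k^{-1/2})$, so $Z\Longrightarrow{\cal N}(0,1)$. Let $\Pi=v_0^2-2v_0v_1+rv_1^2$ be the quadratic form of ${\cal H}_0$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\Pi~\ge~\alpha\,(v_0+v_1)^2 .
\end{equation}

{\it Step 2: deviance versus KL divergence.} For every cell $j$, define $\zeta_j$ and $\xi_j$ by
\begin{equation*}
\sum_{i\text{ in cell }j}G_i=np_j(1+\zeta_j),\qquad\qquad\sum_{i\text{ in cell }j}(G_i-1)=np_j\,\xi_j .
\end{equation*}
In both designs, $\E[\zeta_j^2+\xi_j^2]\le3/(np_j)$. There are $2N+2$ cells. By Markov's inequality, the event
\begin{equation*}
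\Omega=\Big\{\sum\nolimits_jp_j\,(\zeta_j^2+\xi_j^2)\le N^2/n\Big\}\cap\big\{|Z|\le r\big\}
\end{equation*}
has probability at least $1-r^{-2}-o(1)$. From here to the end of Step 5 we work on $\Omega$, and all error terms are uniform on it. We have $|\zeta_j|,|\xi_j|\le(N^3/k)^{1/2}=N^{-5/2}$. The empirical cell frequencies are
\begin{equation}\label{frequencies}
\widehat p_j=p_j\,(1+\zeta_j-\xi_j)=p_j\,\big(1+O(N^{-5/2})\big).
\end{equation}
In particular, no cell is empty and the covariates span $\R^{q+1}$. With $u_j$ the change of the log-price in cell $j$,
\begin{equation*}
{\cal L}(\bbeta)-{\cal L}(\bbeta^+)=\sum\nolimits_jp_j\big((1+\zeta_j)\,\ell(u_j)-\xi_ju_j\big).
\end{equation*}
Inequality \eqref{Fenchel} with $\lambda=\pm N\xi_j$ gives $|\xi_ju_j|\le\ell(u_j)/N+N\xi_j^2$. Therefore, for all $\bbeta\in\R^{q+1}$,
\begin{equation*}
\big|{\cal L}(\bbeta)-{\cal L}(\bbeta^+)-D(\bbeta)\big|~\le~\frac2N\,D(\bbeta)+\frac{N^3}n .
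\end{equation*}
The minimizing properties of the MLE and of the SC estimate now imply
\begin{equation}\label{oracle}
D(\widehat{\bbeta})=O(N^3/n),\qquad
D(\widehat{\bbeta}^{\rm sc})\le(1+o(1))\,D(\bbeta)+O(N^3/n)\quad\text{ for all balanced $\bbeta$.}
\end{equation}

{\it Step 3: two expansions.} For a constant $C_r\ge r+2$, let ${\cal R}$ be the set of parameters with
\begin{equation*}
|v_0|,\,|v_1|\le C_r/\sqrt k\qquad\text{ and }\qquad\|\bb\|\le(r-1)\log k .
\end{equation*}
If $D(\bbeta)\le r^2/k$, the first two terms of \eqref{cost} give $v_0,v_1=O(k^{-1/2})$. The last term then gives $B(\bb)=O(k^{r-2})$, and \eqref{B bounds} gives $e^{\|\bb\|}=O(Nk^{r-2})=o(k^{r-1})$. We can thus fix $C_r$ such that ${\cal R}$ contains all $\bbeta$ with $D(\bbeta)\le r^2/k$.

On ${\cal R}$ we have $s\|\bb\|=O(k^{-1/4})$, and hence $A(\bb)=s^2Q(\bb)/2+O(1/k)=O(k^{-1/2})$. We insert $\ell(u)=u^2/2+O(|u|^3)$ into \eqref{cost} and use $(1-1/r)v_0^2+(v_0-rv_1)^2/r=\Pi$. This gives, uniformly on ${\cal R}$,
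\begin{equation}\label{D expansion}
2kD(\bbeta)=k\,\Pi+\frac{2k^2}n\,e^{-v_0}B(\bb)+o(1).
\end{equation}
Next, with $\mu_j$ the true price in cell $j$,
\begin{equation*}
\frac{{\cal C}(\bbeta)}k=\frac1k\sum\nolimits_j\widehat p_j\,\mu_j\,(e^{u_j}-1)-\frac{\tau Z}{k\sqrt n}.
\end{equation*}
Groups I and II contribute $O(k^{-3/2})$ to the first term, and group IV contributes $O(k^{r-1}/n)=O(1/k)$. In group III we have $p_j\mu_j/k=1/N$ and $u_j=O(k^{-1/4})$. By \eqref{frequencies}, its contribution is
\begin{equation*}
e^{v_0+v_1}\big(1+A(\bb)\big)-1+O(N^{-5/2}k^{-1/4})=v_0+v_1+s^2Q(\bb)/2+o(k^{-1/2}),
\end{equation*}
because $N^{-5/2}=o(k^{-1/4})$. Finally, $\tau/(k\sqrt n)=(1+o(1))/\sqrt k$. Thus, uniformly on ${\cal R}$,
\begin{equation}\label{C expansion}
\frac{{\cal C}(\bbeta)}{\sqrt k}=\sqrt k\,(v_0+v_1)+\Gamma(\bb)-Z+o(1),
\qquad\text{ where }\quad\Gamma(\bb)=\frac{2rR\,Q(\bb)}{(\log k)^2}\ge0 .
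\end{equation}
Note that $\Gamma$ is bounded on ${\cal R}$, since $Q(\bb)\le\|\bb\|^2$.

\medskip

{\it Step 4: lower bounds.} Let $\bbeta$ be balanced. If $D(\bbeta)>r^2/k$, then $T(\bbeta)\ge r^2\ge Z^2$ by \eqref{scaling}. Otherwise $\bbeta\in{\cal R}$, and \eqref{scaling}, \eqref{CS}, \eqref{D expansion} and \eqref{C expansion} give
\begin{equation*}
T(\bbeta)~\ge~k\,(v_0+v_1)^2-o(1)~=~\big(Z-\Gamma(\bb)\big)^2-o(1).
\end{equation*}
Since $\Gamma\ge0$, the square is at least $Z_-^2$. If $\bb$ is not a certificate, then $\Gamma(\bb)\le2r^3\delta=2/r^2$, and the square is at least $Z^2-4/r$. We have shown for all balanced $\bbeta$ that
\begin{eqnarray}
T(\bbeta)&\ge&Z_-^2-o(1),\label{lower all}\\
T(\bbeta)&\ge&Z^2-4/r-o(1)\qquad\text{ unless $\bb$ is a certificate.}\label{lower efficient}
\end{eqnarray}

{\it Step 5: the SPP and SC estimates.} Write $\widehat{\bbeta}-\bbeta^+=(\widehat v_0,\widehat v_1,\widehat{\bb})$. By \eqref{oracle} and \eqref{cost}, we have $\widehat v_0,\widehat v_1=o(k^{-1/2})$ and $B(\widehat{\bb})=O(N^{-5})$. Hence, $\|\widehat{\bb}\|=o(1)$ by \eqref{B bounds}. Shift the intercept of the MLE by $t/\sqrt k$, with $|t|\le r+1$. The result lies in ${\cal R}$, and \eqref{C expansion} equals $t-Z+o(1)$ there. This changes sign, so the SPP shift has $t=Z+o(1)$. From \eqref{scaling} and \eqref{D expansion}, and then from \eqref{oracle}, we get
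\begin{equation}\label{upper}
T(\widehat{\bbeta}^{\rm SPP})=Z^2/\alpha+o(1)\qquad\text{ and }\qquad T(\widehat{\bbeta}^{\rm sc})\le Z^2/\alpha+o(1).
\end{equation}
Now suppose that the formula is satisfiable and that $Z>0$. The path $\bbeta^++(0,0,t\bb^*)$, $0\le t\le\log k$, lies in ${\cal R}$. At $t=0$ we have ${\cal C}=-\tau Z/\sqrt n<0$. At $t=\log k$ we have $\Gamma=2r$, since $Q(\bb^*)=1/R$, and so ${\cal C}>0$ by \eqref{C expansion}. The path therefore contains a balanced parameter. By \eqref{cost} and \eqref{B bounds}, it satisfies $nD=k(A+B)\le k\,(o(1)+k/2)$. With \eqref{oracle} we conclude that
\begin{equation}\label{deficit}
nD(\widehat{\bbeta}^{\rm sc})\le k^2\le n^{2/r}\qquad\text{ and }\qquad T(\widehat{\bbeta}^{\rm sc})=O(k^3/n)=o(1)\qquad\text{ if $Z>0$.}
\end{equation}

{\it Step 6: efficient procedures.} Assume ${\rm NP}\neq{\rm RP}$. We claim that there are satisfiable formulas with arbitrarily large $N$ for which the last $d$ slopes of $\widetilde{\bbeta}$ form a certificate with probability at most $1/r$.

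Otherwise, this probability exceeds $1/r$ for all but finitely many satisfiable formulas. Given a formula, construct the model, simulate a learning sample, run the procedure, and accept if it returns a certificate. This takes polynomial time, because $n$ is polynomial in $N$ for fixed $r$. Here, the cell labels and the truncated exponential responses are simulated by inversion from polynomially many random bits, up to a total variation error of at most $1/(2r)$. An unsatisfiable formula is never accepted. A satisfiable one, up to finitely many exceptions, is accepted with probability at least $1/(2r)$. Repeating the test $O(r)$ times shows that 3-SAT is in RP, a contradiction.

\medskip

{\it Step 7: the sequence.} For each $r\ge4$, choose a satisfiable formula; for (b), choose it as in Step 6. Take its $N$ so large that all $o(1)$ terms above, $\chi$, and the Kolmogorov distance of $Z$ from ${\cal N}(0,1)$ are at most $1/r$. Now let $r\to\infty$. Then $\p[\Omega]\to1$ and $\alpha\to1$. Since $q\le N\le k\le n^{1/r}$, we have $q=n^{o(1)}$, and $\tau^2/a=n^{1-o(1)}$ by \eqref{scaling}. As $Z$ is tight, $Z^2/\alpha=Z^2+o_p(1)$. Statement (a) follows from \eqref{lower all}, \eqref{upper} and \eqref{deficit}, with $\varepsilon_n=2/r$. Statement (b) follows from \eqref{lower efficient} and Step 6.
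\EndProof\par}

\section{Risk sharing}

A risk sharing rule allocates the total loss $S$ of a pool to its participants after the losses are known; see Denuit--Dhaene \cite{DD}. W\"uthrich \cite[Section 6]{W} proposes the SC prices $\mu(\bX_i;\widehat{\bbeta}^{\rm sc})$ as such a rule. Theorem \ref{theo hardness} shows that this rule can be hard to compute. The non-convexity behind that result also has a visible effect in simple tariffs. The gamma deviance of overcharging a participant grows only logarithmically in the amount charged. It can therefore be cheaper to put a large deficit on one participant than to spread it. This resembles the single big jump principle for heavy-tailed sums.

\begin{prop}\label{prop sharing}
Let $\rho<1$, and let participant $1$ be alone in a tariff level, that is, one covariate is the indicator of $i=1$. Let $h>0$ satisfy
\begin{equation*}
\max_{i\ge2}\,\langle\bv,\bX_i\rangle^2~\le~h\sum_{i\ge2}\omega_i\,\langle\bv,\bX_i\rangle^2\qquad\text{ for all $\bv\in\R^{q+1}$,}
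\end{equation*}
and assume that
\begin{equation*}
\eta:=\left(\frac{3h}n\,\log\Big(1+\frac{(1-\rho)S}{Y_1}\Big)\right)^{1/2}\le1 .
\end{equation*}
Then $|\log(\mu(\bX_i;\widehat{\bbeta}^{\rm sc})/\widehat\mu_i)|\le\eta$ for all $i\ge2$, and
\begin{equation*}
\left|\mu(\bX_1;\widehat{\bbeta}^{\rm sc})-Y_1-(1-\rho)S\right|~\le~(e^\eta-1)\,S .
\end{equation*}
\end{prop}

If $\eta$ is small compared to $1-\rho$, participant $1$ pays his or her own claim and almost the entire deficit of the pool. The contributions of all others remain essentially uncorrected.

As an example, let $Y_1=1$, and divide the other $n-1$ participants equally into three classes. Give the classes the values $-1,0,1$ of one numerical covariate and the average claims $5,8,80$, so that the log-linear tariff is misspecified. The MLE prices of the classes are $4,16,64$, and one can take $h=3$. As $n\to\infty$, we have $\rho\to84/93$ and $\eta=O(\sqrt{\log n/n})$. In the limit, SPP raises every contribution by $10.7\%$. The SC rule instead charges $3/31\approx9.7\%$ of the total loss of the pool to participant $1$.

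\medskip

{\Beweis
\noindent{\bf Proof of Proposition \ref{prop sharing}.}
The score equation of the indicator gives $\widehat\mu_1=Y_1$ and $\omega_1=1/n$. Raising its coefficient by $t=\log(1+(1-\rho)S/Y_1)$ restores balance. By \eqref{excess}, ${\cal E}_{\rm sc}\le\ell(t)/n\le t/n$. Let $u_i=\langle\widehat{\bbeta}^{\rm sc}-\widehat{\bbeta},\bX_i\rangle$ and $U=\max_{i\ge2}|u_i|$. If $U>0$, the monotonicity of $\ell(u)/u^2$ gives
\begin{equation*}
\frac tn~\ge~\sum_{i\ge2}\omega_i\,\ell(u_i)~\ge~\frac{\ell(U)}{U^2}\sum_{i\ge2}\omega_i\,u_i^2~\ge~\frac{\ell(U)}h .
\end{equation*}
Thus, $\ell(U)\le\eta^2/3\le1/3<\ell(1)$. It follows that $U<1$ and $U^2/3\le\ell(U)\le\eta^2/3$, which is the first claim. By balance,
\begin{equation*}
\mu(\bX_1;\widehat{\bbeta}^{\rm sc})-Y_1-(1-\rho)S=-\sum_{i\ge2}\widehat\mu_i\,(e^{u_i}-1),
\end{equation*}
and the second claim follows from $\sum_{i\ge2}\widehat\mu_i\le S$.
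\EndProof\par}

\section{Conclusions}

In the gamma GLM with log-link, removing a surplus optimally is a convex problem, while removing a deficit optimally is NP-hard once the number of covariates may grow. Under standard complexity assumptions, no efficient procedure that stays within the GLM can be guaranteed to improve on the intercept shift by a fixed percentage, even where the SC method improves on it greatly. We proved this for the in-sample deviance on bounded data, and for the KL error in correctly specified, increasingly heterogeneous portfolios. In the latter setting, the SC method can halve the value of the trace formula. For fixed designs with $\chi\to0$ and an asymptotically normal total loss, no balanced GLM estimator gains more.

These are worst-case statements, and they leave the fixed-model ranking of \cite{W} intact. For practice, they suggest checking the sign of the imbalance first. Under a deficit, a solver may stop at a local solution, and the global solution should be inspected for surcharges on sparsely populated tariff levels.

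Our lower bounds do not cover corrections that leave the GLM. We also leave open whether they extend to Tweedie models with power parameter between one and two, and to tariffs with categorical covariates only.

\bigskip

{\small
\begin{thebibliography}{99}

\bibitem{ALMSS}
Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M. (1998). Proof verification and the hardness of approximation problems. {\it Journal of the ACM} {\bf 45/3}, 501--555.

\bibitem{AS}
Arora, S., Safra, S. (1998). Probabilistic checking of proofs: a new characterization of NP. {\it Journal of the ACM} {\bf 45/1}, 70--122.

\bibitem{BKST}
Blanc, G., Koch, C., Strassle, C., Tan, L.-Y. (2025). Computational-statistical tradeoffs from NP-hardness. {\it arXiv}:2507.13222.

\bibitem{BGKL}
Bodlaender, H.L., Gritzmann, P., Klee, V., van Leeuwen, J. (1990). Computational complexity of norm-maximization. {\it Combinatorica} {\bf 10/2}, 203--225.

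\bibitem{Brieden}
Brieden, A. (2002). Geometric optimization problems likely not contained in APX. {\it Discrete \& Computational Geometry} {\bf 28}, 201--209.

\bibitem{BG}
B\"uhlmann, H., Gisler, A. (2005). {\it A Course in Credibility Theory and its Applications}. Springer.

\bibitem{DD}
Denuit, M., Dhaene, J. (2012). Convex order and comonotonic conditional mean risk sharing. {\it Insurance: Mathematics and Economics} {\bf 51/2}, 265--270.

\bibitem{DRW}
Denuit, M., Robert, C.Y., W\"uthrich, M.V. (2026). The balance property: from insurance pricing to risk-sharing. {\it LIDAM Discussion Paper ISBA} 2026/30.

\bibitem{DS}
Dinur, I., Steurer, D. (2014). Analytical approach to parallel repetition. {\it Proceedings of the 46th ACM Symposium on Theory of Computing}. {\it arXiv}:1305.1979.

\bibitem{LW}
Lindholm, M., W\"uthrich, M.V. (2026). The balance property in insurance pricing. {\it Scandinavian Actuarial Journal}.

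\bibitem{Nelder}
Nelder, J.A., Wedderburn, R.W.M. (1972). Generalized linear models. {\it Journal of the Royal Statistical Society, Series A} {\bf 135/3}, 370--384.

\bibitem{Neuhaus}
Neuhaus, W. (1996). Optimal estimation under linear constraints. {\it ASTIN Bulletin} {\bf 26/2}, 233--245.

\bibitem{PV}
Pitt, L., Valiant, L.G. (1988). Computational limitations on learning from examples. {\it Journal of the ACM} {\bf 35/4}, 965--984.

\bibitem{Raz}
Raz, R. (1998). A parallel repetition theorem. {\it SIAM Journal on Computing} {\bf 27/3}, 763--803.

\bibitem{W}
W\"uthrich, M.V. (2026). The balance property: the constrained case, with a view on risk sharing. {\it arXiv}:2606.07276.

\bibitem{ZWJ}
Zhang, Y., Wainwright, M.J., Jordan, M.I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. {\it Proceedings of the 27th Conference on Learning Theory}, 921--948.

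\end{thebibliography}
}

\end{document}
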